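# Testing the Markov Hypothesis for Time Series over an Arbitrary Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary ergodic source emits letters from a standard Borel alphabet, such as the real line. The null hypothesis is that the source is Markov of order at most $m$, where $m\ge1$. For finite alphabets, Ryabko and Astola gave a test of level $\alpha$ that is consistent against every stationary ergodic alternative, and they left infinite alphabets as an open problem. We solve this problem. Say that a source has a *Markov lift* if its $m$-blocks can be obtained from a Markov chain by merging states that never occur on the same trajectory. We construct one test of level $\alpha$ that is consistent against every source without a lift. Against any source with a lift, no test has power above its level, at any sample size. We also find the best exponential rate of the level that is stable under small perturbations of the letters, and show that our test attains it.

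## I. Introduction

Many methods of time series analysis assume that the last $m$ observations contain all the useful information about the past. We study how to test this from a single sample $x_1\ldots x_t$, assuming only stationarity and ergodicity. The hypothesis $H_0$ says that the source is Markov of order at most $m$, and $H_1$ says that it is not.

For a finite alphabet, Ryabko and Astola [1] compared the empirical entropy of order $m$ with the length of a universal code. Their test has Type I error at most $\alpha$ for every $t$, and its Type II error tends to 0 for every source under $H_1$. They asked for an extension to infinite alphabets, and pointed out that quantization can destroy the Markov property.

We answer this question for every standard Borel alphabet and every $m\ge1$. We describe exactly which alternatives can be detected, and give a single test that detects all of them.

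The idea is to record the leading digits of the letters together with their *ties*, that is, the pairs of positions carrying equal letters. A Markov chain must behave in the same way whenever its context recurs. Ties can therefore reveal memory even if the repeated value has probability zero and is soon abandoned forever. For example, take independent uniform numbers and write each twice: $\xi_1\xi_1\xi_2\xi_2\ldots$, with a random phase. The event $x_1=x_2\ne x_3$ has probability $1/2$, whereas any first-order chain gives it at most $1/4$. Our test searches for all discrepancies of this kind. Most of the work lies in proving that a source which shows none cannot be detected by any other means.

The sequel [2] to [1] treats infinite alphabets by finite partitions, but only for memoryless null hypotheses. Further finite-alphabet results are surveyed in [3]. On countable alphabets, Morvai and Weiss [4] estimate the order consistently for all stationary ergodic sources, so our contribution mainly concerns uncountable alphabets. The tests for real-valued series in [5], [6] have asymptotic guarantees under regularity assumptions.

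The closest negative result is that of Shah and Peters [7]. For i.i.d. data with a density, they show that a valid test of conditional independence has no power. Their result is transferred to Granger causality in [8], and pointwise asymptotic level is studied in [9]. For i.i.d. data, detectability depends on the atoms of the conditioning variable. The example above shows that atoms do not decide the question for a single trajectory. Ramdas [10] gives an abstract criterion, in terms of finite blocks, for testability in i.i.d. models, and shows that optimal rates need not be simultaneously attainable. Mixtures of recurrent Markov chains were characterized by Diaconis and Freedman [11]. Here we must also handle contexts that recur only finitely often.

Three of our tools are borrowed. Ties are the *patterns* used for compression over unknown alphabets [12]. The bound on the Type I error combines the method of types with the reverse information projection [13], [14]. The compact space in Lemma 1 is the universal type space of [15], also known as a universal labelled Markov process [16].

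Section II gives the definitions, and Section III the test and the results. The proofs are collected in the Appendix.

## II. Definitions and Preliminaries

We take the alphabet $A$ to be a Borel subset of $\Omega=\{0,1\}^{\mathbb N}$. Every standard Borel space can be represented in this way, and for $A=[0,1)$ we use binary expansions. Let $[a]_k$ denote the first $k$ digits of $a$. Logarithms are to base 2.

Fix $m\ge1$. Write $x_i^j=x_i\ldots x_j$, and call $u_i=x_i^{i+m-1}$ the $i$th *context*. An *$m$-chain* is a process in which $x_1^m$ has an arbitrary law and each later letter is drawn from a fixed kernel, given the preceding $m$ letters. Let $M_\infty(A)$ be the set of stationary ergodic sources, and $M_m(A)$ the set of those that are $m$-chains. Thus $H_0$ is $M_m(A)$. A test is a Borel function $\psi:A^t\to[0,1]$ giving the probability of rejection.

### 2.1 Markov lifts

A *lift* of a process $x_1x_2\ldots$ consists of a time-homogeneous Markov chain $S_1,S_2,\ldots$ on a standard Borel space $V$, with any initial law, and a Borel labelling $\ell:V\to A^m$. We require that $(\ell(S_i))_{i\ge1}$ has the law of $(u_i)_{i\ge1}$ and that, with probability 1,

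$$\ell(S_i)=\ell(S_j)\ \Longrightarrow\ S_i=S_j\qquad\text{for all }i,j.\tag{1}$$

Let $L_m(A)$ be the set of sources in $M_\infty(A)$ that have a lift. The contexts of an $m$-chain form a lift, so $M_m(A)\subset L_m(A)$.

Call $b\in A^m$ an *atom* of a source $p$ if $p(u_1=b)>0$. The source *regenerates* at $b$ if, on the event $u_i=b$, the conditional law of $u_i,u_{i+1},\ldots$ given $u_1,\ldots,u_i$ is $p(\,\cdot\mid u_1=b)$.

**Claim 1.** *Let $p\in M_\infty(A)$.*

*i) If $p\in L_m(A)$, then $p$ regenerates at every atom. In particular, $L_m(A)=M_m(A)$ when $A$ is countable.*

*ii) If $p$ regenerates at every atom, and almost surely only atoms occur more than once among the contexts, then $p\in L_m(A)$.*

By ii), every real-valued source in $M_\infty(A)$ whose finite-dimensional laws have densities belongs to $L_m(A)$.

For an example with ties, let $m=1$. Repeat each term of an i.i.d. uniform sequence $R\ge1$ times, with independent copies of $R$ and $ER<\infty$, and take the stationary version. This source has no atoms. It has a lift if and only if the law of $R$ is a mixture of geometric laws. Indeed, for such a mixture, the letter together with its geometric parameter is a lift. Conversely, (1) makes the length of a run geometric, given the state in which the run starts.

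### 2.2 Sketches and signatures

The *$k$-sketch* of a finite or infinite sequence consists of all the prefixes $[x_i]_k$ and all the indicators $\mathbf 1\{x_i=x_j\}$. The *signature* $s_n(x_1^n)$ of a word of length $n$ is its $n$-sketch. Signatures form a finite set $\Sigma_n=s_n(A^n)$. For a process $p$, let $p_n$ be the law of $s_n(x_1^n)$.

Let $\mathcal Q_n$ be the closed convex hull of the laws $\tau_n$, where $\tau$ ranges over all $m$-chains on $A$. With $D$ denoting Kullback–Leibler divergence, put

$$d_n(\nu)=\min_{q\in\mathcal Q_n}D(\nu\|q),\qquad \delta_m(p)=\sup_{n\ge1}\frac{d_n(p_n)}{n}.\tag{2}$$

The set $\mathcal Q_n$ is compact. It contains a strictly positive law, since every word has positive probability under some i.i.d. source. Hence $d_n$ is finite and lower semicontinuous, and it vanishes exactly on $\mathcal Q_n$.

## III. The Tests

Let $\hat\nu_{n,t}$ be the empirical law of the signatures of the $t-n+1$ subwords of length $n$ in $x_1^t$. Define

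$$T_t=\max_{1\le n\le t}\Big\{\frac{t-n+1}{n}\,d_n(\hat\nu_{n,t})-(|\Sigma_n|+2)\log(t+1)\Big\}.\tag{3}$$

The first term measures how much better the signatures are compressed by their own frequencies than by any law in $\mathcal Q_n$. The second pays for describing those frequencies.

*Given $\alpha\in(0,1)$, the test $\Psi^t_{\alpha,m}$ rejects $H_0$ when $T_t>\log(1/\alpha)$, and accepts it otherwise.*

**Theorem 1.** *Let $A$ be a standard Borel alphabet and $m\ge1$.*

*i) Under any $m$-chain, the probability that $\Psi^t_{\alpha,m}$ rejects for at least one $t$ is at most $\alpha$.*

*ii) For every $p\in M_\infty(A)$, with probability 1,*

$$\liminf_{t\to\infty}T_t/t\ \ge\ \delta_m(p).\tag{4}$$

*If $p\notin L_m(A)$, then $\delta_m(p)>0$. The test then almost surely rejects for all large $t$, and its Type II error tends to 0.*

*iii) If $p\in L_m(A)$, then for every $t$, every test with Type I error at most $\alpha$ on $M_m(A)$ rejects with probability at most $\alpha$ under $p$.*

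**Comment.** The three parts together give $L_m(A)=\{p\in M_\infty(A):\delta_m(p)=0\}$. By Claim 1, both error guarantees of [1] hold on countable alphabets with no entropy condition. On uncountable alphabets they cannot hold against all of $H_1$, and $\Psi^t_{\alpha,m}$ is consistent wherever any valid test has power above its level. Part iii) also covers sequential tests, since it applies to the event of rejection by time $t$.

For finite $A$, let $h_m(p)$ be the conditional entropy of order $m$ and $h_\infty(p)$ the entropy rate. The statistic of [1] grows at the rate $h_m(p)-h_\infty(p)$, and ours loses nothing in comparison.

**Claim 2.** *If $A$ is finite, then $\delta_m(p)=h_m(p)-h_\infty(p)$ for all $p\in M_\infty(A)$.*

We next show in what sense $\delta_m$ is optimal on continuous alphabets. Say that a sequence of tests $\psi_t$ *has exponent $r$* if its Type I error on $M_m(A)$ is at most $2^{-rt}$ for all large $t$. Let $N_k(p)$ be the set of sources in $M_\infty(A)$ whose $k$-sketch has the same law as that of $p$.

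**Theorem 2.** *i) Suppose that every nonempty cell $\{a\in A:[a]_k=c\}$ is uncountable, as for $A=[0,1)$, and let $p\in M_\infty(A)$. If $0<r<\delta_m(p)$, then for some $k$ the tests $\Psi^t_{2^{-rt},m}$ are consistent against every source in $N_k(p)$. If $r>\delta_m(p)$, then for every $k$, no sequence of tests with exponent $r$ is consistent against all of $N_k(p)$.*

*ii) For $A=[0,1)$ and $m=1$, there is a family of stationary ergodic sources with the following property. Each member is detected consistently by some sequence of tests with exponent $0.45$, but no single sequence with that exponent is consistent against all members.*

Thus the neighbourhoods in i) cannot be dropped: no test is as good, at every source, as a test designed for that source.

## IV. Conclusion

Merging states was the obstacle identified in [1], and it also provides the answer. The undetectable sources are exactly those obtained from a Markov chain by merging states that never meet on one trajectory. All other stationary ergodic sources are detected by one test, from leading digits and ties.

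Unlike the test of [1], ours does not use an arbitrary compressor, and we make no claim of computational efficiency. An efficient test with the same guarantees would be of interest. Also, the null sources used to prove Theorem 1 iii) take finitely many values, so that part does not apply when $H_0$ is narrowed by smoothness assumptions.

## V. Appendix

### Proof of Claim 1

i) Fix a lift, an atom $b$ and a Borel set $F\subset(A^m)^n$. Identify $u_i$ with $\ell(S_i)$, and let $f(v)$ be the probability that the first $n$ labels of the chain started at $v$ lie in $F$. By ergodicity $b$ occurs almost surely. By (1), the chain is in the same random state $\Theta$ at all its occurrences.

The bounded variables

$$\Delta_i=\mathbf 1\{u_i=b\}\big(\mathbf 1\{u_i^{i+n-1}\in F\}-f(S_i)\big)$$

are orthogonal when their indices differ by at least $n$. So their averages tend to 0 in $L^2$. By the ergodic theorem, these averages also tend to $p(u_1=b,\,u_1^n\in F)-p(u_1=b)f(\Theta)$. Hence $f(\Theta)=p(u_1^n\in F\mid u_1=b)$ almost surely, and regeneration follows from the Markov property of $S$. If $A$ is countable, all contexts are almost surely atoms, so $p\in M_m(A)$.

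ii) Put $S_i=(u_j,\ldots,u_i)$, where $j\le i$ is the last time at which an atom occurred, or $j=1$ if none has. Label $S_i$ by its last entry. By regeneration, the conditional law of $u_{i+1}$ given $u_1^i$ is $p(u_{r+1}\in\cdot\mid u_1^r=S_i)$, where $r$ is the length of $S_i$. So $S$ is a time-homogeneous Markov chain. A repeated context is an atom, and at an atom $S_i=(u_i)$. This gives (1). ∎

### Proof of Theorem 1

**Part i).** Fix $n\le t$ and a law $\nu$ on $\Sigma_n$, and let $q^*$ attain the minimum in (2). Put $f=\nu/q^*$ on the support of $\nu$, and $f=0$ elsewhere. For $q\in\mathcal Q_n$, the derivative of $D(\nu\|(1-\lambda)q^*+\lambda q)$ at $\lambda=0$ is nonnegative. This gives $\sum_yq(y)f(y)\le1$.

Let $y_i=s_n(x_i^{i+n-1})$ for $i\le N=t-n+1$. Under an $m$-chain, the conditional law of $x_i,x_{i+1},\ldots$ given $x_1^{i-1}$ is again that of an $m$-chain. Hence $E[f(y_i)\mid x_1^{i-1}]\le1$, and the product of the $f(y_i)$ over any residue class modulo $n$ has mean at most 1. Hölder's inequality gives

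$$E\prod_{i=1}^Nf(y_i)^{1/n}\le1.$$

On the event $\hat\nu_{n,t}=\nu$, this product equals $2^{Nd_n(\nu)/n}$. So the event has probability at most $2^{-Nd_n(\nu)/n}$.

There are at most $(t+1)^{|\Sigma_n|-1}$ possible empirical laws. The $n$th term in (3) therefore exceeds $\log(1/\alpha)$ with probability at most $\alpha(t+1)^{-3}$. The sum of these bounds over $n\le t$ and $t\ge1$ is less than $\alpha$.

**Part ii).** For each $n$, the ergodic theorem gives $\hat\nu_{n,t}\to p_n$ almost surely. Lower semicontinuity of $d_n$ then yields (4). It remains to prove the following lemma.

**Lemma 1.** *If $p\in M_\infty(A)$ and $\delta_m(p)=0$, then $p$ has a lift.*

*Proof.* We first put all labelled chains on one compact space. Let $B=\Omega^m$, and let $\mathcal P(\cdot)$ denote the probability measures on a space, with the weak topology. Define compact metrizable spaces and continuous maps $\pi_j:Z_{j+1}\to Z_j$ by

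$$Z_0=B,\qquad Z_{j+1}=B\times\mathcal P(Z_j),\qquad \pi_0(b,\mu)=b,\qquad \pi_j(b,\mu)=(b,\pi_{j-1}\mu).$$

A map applied to a measure denotes the image measure. Let $Z$ be the inverse limit, which is compact and metrizable.

A point $z\in Z$ consists of a label $\ell(z)\in B$ and consistent measures $\mu_j\in\mathcal P(Z_j)$. By Kolmogorov's extension theorem, these are the marginals of a unique $K(z,\cdot)\in\mathcal P(Z)$. Continuous functions of one coordinate are dense in $C(Z)$, so $Kf$ is continuous whenever $f$ is.

Given a kernel $P$ on a standard Borel space with a Borel labelling $\lambda$ into $B$, define

$$\chi_0=\lambda,\qquad \chi_{j+1}(v)=\big(\lambda(v),\chi_jP(v,\cdot)\big).$$

By induction, $\pi_j\chi_{j+1}=\chi_j$. These maps therefore define a Borel map $\chi$ into $Z$ with $\ell\circ\chi=\lambda$ and $K(\chi(v),\cdot)=\chi P(v,\cdot)$. Thus $\chi$ sends a $P$-chain to a $K$-chain with the same labels.

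Since $p_n\in\mathcal Q_n$, there is a finite mixture of $m$-chains whose signature law at length $n$ is within $1/n$ of $p_n$ in total variation. The pair (component of the mixture, current context) is a Markov chain labelled by the context. Let $S^{(n)}$ be its image under $\chi$, and let $I^{(n)}_{ij}$ indicate equality of the $i$th and $j$th contexts. Then $I^{(n)}_{ij}=1$ implies $S_i^{(n)}=S_j^{(n)}$.

By compactness, a subsequence of $(S^{(n)},I^{(n)})$ converges in law to some $(S,I)$. The limit has three properties.

- $S$ is a $K$-chain. Indeed, the identities $E[F(S_1,\ldots,S_i)(f(S_{i+1})-Kf(S_i))]=0$ for continuous $F$ and $f$ pass to the limit.
- Almost surely, $I_{ij}=1$ implies $S_i=S_j$, because this condition defines a closed set.
- $(\ell(S),I)$ has the law of $\big(u,(\mathbf 1\{u_i=u_j\})_{i,j}\big)$ under $p$. Indeed, any finite collection of digits and equality indicators is determined by the signature at all large lengths.

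The last property gives $I_{ij}=\mathbf 1\{\ell(S_i)=\ell(S_j)\}$ almost surely, and (1) follows. The labels almost surely lie in $A^m$, so we may redefine $\ell$ to be constant on $\ell^{-1}(B\setminus A^m)$. ∎

**Part iii).** For finite $A$ this follows from Claim 1. For infinite $A$ we use two lemmas. The first replaces a lift by chains whose states are the labels themselves.

**Lemma 2.** *Let $(S,\ell)$ be a lift, and let $F\ge0$ be a bounded Borel function on $(A^m)^n$. Then*

$$EF(\ell(S_1),\ldots,\ell(S_n))\le\sup_{\Pi,\,b_1}\ \sum_{b_2,\ldots,b_n}\Pi(b_1,b_2)\cdots\Pi(b_{n-1},b_n)\,F(b_1,\ldots,b_n).\tag{5}$$

*The supremum is over substochastic matrices $\Pi$ indexed by finite subsets of $A^m$, and over initial states $b_1$.*

*Proof.* We build a random countable network on which a Markov walk imitates $S$ and on which all labels are distinct.

*Step 1: classes and bridges.* Fix $\theta\in(0,1)$, and let $P$ be $\theta$ times the kernel of $S$. Let $W=S_1\ldots S_\zeta$, where $\zeta$ is independent of $S$ and $\Pr(\zeta\ge j)=\theta^{j-1}$.

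For $v\in V$, let $\Lambda_v$ be the finite measure on nonempty words over $V$ whose restriction to length $r$ is

$$\delta_v(dv_1)P(v_1,dv_2)\cdots P(v_{r-1},dv_r).$$

Let $g(v,v')=\sum_{j\ge0}P^j(v,\{v'\})$ be the $\Lambda_v$-mass of the words ending in $v'$. Write $v\sim v'$ if $g(v,v')>0$ and $g(v',v)>0$. This is a Borel equivalence relation, and its classes $[v]$ are countable.

The Lusin–Novikov theorem [17, Theorem 18.10] states that a Borel set with countable sections is a countable union of graphs of Borel functions. So the classes can be enumerated by Borel maps. Consequently, the laws below depend measurably on their parameters, and all random choices can be indexed by a fixed countable set.

For $e\sim o$, a *bridge* from $e$ to $o$ is a word with law $\beta_{e,o}=\Lambda_e(\,\cdot\mid\text{last state is }o)$. If a bridge visits a given state $v$ with positive probability, then $g(e,v)g(v,o)>0$, so $v\sim e$. Hence

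$$\text{a bridge almost surely avoids any fixed countable set disjoint from }[e].\tag{6}$$

Let $C$ be a class and $c,c'\in C$. An *excursion* from $c$ to $c'$ is a possibly empty word $w$ avoiding $C$, weighted by the $\Lambda_c$-measure of $cwc'$. Let $\kappa(c,c')$ be the total mass of these excursions. If it is positive, call $(c,c')$ an *edge*, and let $\eta_{c,c'}$ be the normalized law.

Decomposing words at their visits to $C$ gives $g=\sum_{j\ge0}\kappa^j$ on $C\times C$. So the edges make $C$ strongly connected. The same decomposition describes a bridge from $e$ to $o$ in $C$. Its *trace*, the sequence of its visits to $C$, is a Markov chain started at $e$. This chain

$$\text{moves from }c\text{ to }c'\text{ with probability }\frac{\kappa(c,c')g(c',o)}{g(c,o)},\quad\text{and stops at }o\text{ with probability }\frac1{g(o,o)}.\tag{7}$$

Given the trace, the excursions between successive visits are independent, with laws $\eta_{c,c'}$.

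*Step 2: parsing a word.* Cut a word after its last state equivalent to its first state, and repeat with the remainder. This produces *pieces* $w_1,\ldots,w_s$ whose first and last states satisfy $e_i\sim o_i$. Call the list $(e_i,o_i)_{i\le s}$ the *skeleton*. The empty word has an empty skeleton.

We claim that for $W$, and for an excursion with law $\eta_{c,c'}$, the pieces are conditionally independent given the skeleton, with laws $\beta_{e_i,o_i}$. In both cases, the law of the words with $s\ge1$ pieces is proportional to

$$\lambda(de_1)\Lambda_{e_1}(dw_1)\,P(o_1,de_2)\Lambda_{e_2}(dw_2)\cdots P(o_{s-1},de_s)\Lambda_{e_s}(dw_s)\,h(o_s),$$

restricted to the event that $o_i\sim e_i$ and $w_i$ avoids $D_i=C\cup[e_1]\cup\cdots\cup[e_{i-1}]$ for all $i$. For $W$, $\lambda$ is the initial law, $h$ is constant and $C$ is empty. For an excursion, $\lambda=P(c,\cdot)$, $h=P(\cdot,\{c'\})$ and $C=[c]$.

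The restriction of $\Lambda_e$ to words ending in $[e]$ is $\sum_{o\sim e}g(e,o)\beta_{e,o}$. Each $D_i$ is a countable union of classes. By (6), the avoidance condition therefore reduces almost everywhere to $e_i\notin D_i$, which involves only the skeleton. This proves the claim.

Thus $W$ can be generated recursively:

1. Draw its skeleton.
2. For each pair in a drawn skeleton, run the trace chain (7).
3. For each step $(c,c')$ of a trace, draw the skeleton of an $\eta_{c,c'}$-excursion, and apply rules 2 and 3 to it.

The recursion ends almost surely, because it reproduces the parsing of the finite word $W$. Every position of $W$ lies in exactly one trace. The same description applies to a single excursion.

We next show that, almost surely,

$$\text{positions of }W\text{ carrying equivalent states lie in the same trace.}\tag{8}$$

For $i<j<k$, the relation $S_i\sim S_k$ almost surely implies $g(S_j,S_k)>0$. The reason is that $[S_i]$ is a countable set known at time $j$, and the chain almost surely misses any prescribed $v$ with $g(S_j,v)=0$. Hence, if $i<j<k<l$, $S_i\sim S_k$ and $S_j\sim S_l$, then $g(S_j,S_k)>0$ and $g(S_k,S_l)>0$. All four states are then equivalent.

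Now let $j<l$ and $S_j\sim S_l$. If $l$ lay beyond the piece containing $j$, then $S_l$ would be equivalent to the ends of that piece. This contradicts the cutting rule, so both positions lie in one piece. If they are not in its trace, the four-point property just proved places them in the same excursion. Repeating the argument within this shorter word proves (8).

*Step 3: the network.* Construct a random network $\Gamma$ as follows. Draw a *root* skeleton with the law of the skeleton of $W$. Each pair $(e,o)$ in a drawn skeleton becomes a *node*. The node has its own vertex for each $c\in[e]$, labelled $\ell(c)$, and the vertex $e$ is its entrance.

To every edge $(c,c')$ of every node, attach *slots* numbered $1,2,\ldots$. Fill them independently with skeletons of $\eta_{c,c'}$-excursions. The pairs in these skeletons become new nodes, and the construction continues indefinitely. The vertex set is countable.

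Choose positive probabilities $\rho_1,\rho_2,\ldots$. A walk on $\Gamma$ starts at the entrance of the first root node. At a vertex of the node $(e,o)$, it takes one step of (7) and proceeds as follows.

- If the step is $(c,c')$, the walk chooses slot $j$ of this edge with probability $\rho_j$. It moves to the entrance of the first node in the slot, or to $c'$ if the slot is empty.
- If the trace stops, the walk moves to the entrance of the next node in the same skeleton. If there is none, it moves to the endpoint $c'$ of the edge carrying that skeleton, or halts if the skeleton is the root.

Given $\Gamma$, this is a time-homogeneous Markov chain on the vertices, with killing. A *route* is a finite sequence of moves of positive probability, with the slot choices recorded. It is *clean* if no slot is chosen twice.

Reveal the content of a slot only when the walk first chooses it. Until some slot is chosen twice, the walk follows exactly the recursive procedure of Step 2. More precisely, give each step of each trace of $W$ an independent mark with law $\rho$. Let $G$ be the event that no two steps along the same edge of the same trace have equal marks. We can couple the walk with $W$ so that it halts after a clean route exactly on $G$, and on $G$ it reproduces $W$ and its parsing. Since there are fewer than $\zeta$ steps in all,

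$$\Pr(G^c)\le\varepsilon:=E\zeta^2\cdot\max_j\rho_j.\tag{9}$$

*Step 4: all vertices have different labels.* By (1) and (8), on $G$ the walk almost surely never visits two different vertices with the same label. Given $\Gamma$, there are countably many routes, each of positive probability. So, for almost every $\Gamma$, no clean halting route visits two different vertices with the same label. It remains to show that any two vertices lie on a common clean halting route.

Call a slot *passable* if some clean route crosses it from beginning to end. Apply the coupling of Step 3 to a single excursion. Its parsing is finite, so its marks are all different with positive probability. A slot is therefore passable with positive probability. The slots of an edge, with everything built inside them, are i.i.d. given the node. Hence, almost surely, every edge has infinitely many passable slots.

On this event, any finite set of vertices built from a skeleton can be visited by one clean route through that skeleton. We prove this by induction on the greatest nesting depth of the required vertices. In each node of the skeleton, use strong connectivity to choose a path from $e$ to $o$ with two properties. It visits the required vertices of the node, and it crosses each edge at least as many times as that edge has slots containing required vertices. Traverse each such slot once, using the induction hypothesis. For the remaining steps, use other passable slots, all different. The resulting route is clean. Applying this to the root proves the assertion.

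*Step 5: conclusion.* For almost every $\Gamma$, the labels of the walk thus form a Markov chain with a fixed initial state and a substochastic matrix on a countable subset of $A^m$. Evaluate $F$ on its first $n$ labels, taking the value 0 if the walk halts earlier. By monotone convergence over finite submatrices, the conditional mean given $\Gamma$ is at most the right side of (5). By (9), the unconditional mean is at least

$$\theta^{n-1}EF(\ell(S_1),\ldots,\ell(S_n))-\varepsilon\sup F.$$

Let $\max_j\rho_j\to0$, and then $\theta\to1$. ∎

The second lemma passes from these killed chains to stationary ergodic sources.

**Lemma 3.** *Let $A$ be infinite and $t\ge m$. Suppose that a test $\psi$ satisfies $E_\tau\psi\le\alpha$ for every $\tau\in M_m(A)$ that uses finitely many letters. If a process $x_1x_2\ldots$, stationary or not, has a lift, then for $0<\gamma<1$,*

$$\sum_{j\ge0}\gamma^{j+t-m}E\psi(x_{j+1}^{j+t})\le\alpha\Big(m+\frac1{1-\gamma}\Big).\tag{10}$$

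*In particular,*

$$E\psi(x_1^t)\le3(t+m+1)\alpha.\tag{11}$$

*Proof.* Take $\Pi$ and $b_1$ as in (5). Set $\Pi(b,b')$ to zero unless the last $m-1$ letters of $b$ are the first $m-1$ letters of $b'$. Run the chain with matrix $\gamma\Pi$ from $b_1$ until it is killed. Its contexts spell a word $Y$, whose length satisfies $E|Y|+1\le m+1/(1-\gamma)$. Let $\Phi(Y)$ be the sum of $\psi$ over all subwords of $Y$ of length $t$.

Choose a letter $*$ that occurs in no state of $\Pi$, and concatenate independent copies of $Y$ as $Y^{(1)}*Y^{(2)}*\cdots$. This is an $m$-chain. A context containing $*$ determines the next letter, because every copy begins with $b_1$. A context without $*$ is the current state of the killed chain.

The contexts form a finite irreducible Markov chain, whose stationary version defines a source $\tau\in M_m(A)$. The long-run average of $\psi$ along the concatenation is $E_\tau\psi\le\alpha$. By the law of large numbers, it is also at least $E\Phi(Y)/(E|Y|+1)$. So $E\Phi(Y)$ is at most the right side of (10).

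Now define

$$F(b_1,\ldots,b_n)=\sum_{j=0}^{n+m-t-1}\gamma^{j+t-m}\psi(x_{j+1}^{j+t})$$

if $b_1,\ldots,b_n$ are the successive contexts of a word $x_1^{n+m-1}$, and $F=0$ otherwise. The entries of $\Pi$ that we deleted contribute nothing to (5). The subword $x_{j+1}^{j+t}$ is complete after $j+t-m$ transitions, so the sum in (5) is at most $E\Phi(Y)$. Lemma 2 and the limit $n\to\infty$ give (10). For (11), keep only the term $j=0$ and take $\gamma=t/(t+1)$. ∎

To finish part iii), we may assume $t\ge m$, since a test can ignore observations. For $p\in L_m(A)$, stationarity turns (10) into

$$\gamma^{t-m}E_p\psi\le\alpha\big(1+m(1-\gamma)\big).$$

Letting $\gamma\to1$ gives $E_p\psi\le\alpha$. Theorem 1 is proved. ∎

### Proof of Claim 2

Let $\tau$ be the stationary $m$-chain with the same law of $x_1^{m+1}$ as $p$. The divergence between the laws of $x_1^n$ under $p$ and $\tau$ is $\sum_{j=m}^{n-1}(h_m-h_j)\le n(h_m-h_\infty)$. Passing to signatures cannot increase it, so $\delta_m(p)\le h_m-h_\infty$.

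For large $n$, the signature determines the word. Let $h_m^*$ be the empirical entropy of order $m$. The maximum-likelihood bound $q(x_1^n)\le2^{-(n-m)h_m^*(x_1^n)}$, used in [1], holds for every $m$-chain and hence for all $q\in\mathcal Q_n$. Therefore

$$d_n(p_n)\ge(n-m)E_ph_m^*(x_1^n)-H(x_1^n),$$

where $H$ is Shannon entropy. After division by $n$, the right side tends to $h_m-h_\infty$. ∎

### Proof of Theorem 2

**Part i).** If $r<\delta_m(p)$, choose $k$ with $d_k(p_k)/k>r$. Every $p'\in N_k(p)$ has $p'_k=p_k$. By (4), $T_t>rt$ for all large $t$, almost surely under $p'$.

Now let $r>\delta_m(p)$, fix $k$, and let $\psi_t$ have exponent $r$. Choose a nonatomic probability measure on each nonempty cell of level $k$. Randomize a sequence by replacing each distinct letter with an independent draw from its cell, using the same draw at all its occurrences. This almost surely preserves the $k$-sketch, and the law of the result depends only on that sketch.

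Let $\bar\psi_t(x_1^t)$ be the mean of $\psi_t$ on the randomized word. For $t\ge k$, it is a function of $s_t(x_1^t)$. On a source in $M_m(A)$ with finitely many letters, the randomization is a random injective renaming, so it yields a mixture of sources in $M_m(A)$. For large $t$, Lemma 3 therefore applies to $\bar\psi_t$ with $\alpha=2^{-rt}$.

Every $m$-chain has a lift. So (11) bounds the mean of $\bar\psi_t$ under every $q\in\mathcal Q_t$ by $3(t+m+1)2^{-rt}$. The data-processing inequality for a binary decision now gives

$$t\,\delta_m(p)\ge d_t(p_t)\ge E_p\bar\psi_t\cdot\big(rt-\log(3(t+m+1))\big)-1$$

for large $t$. Hence $\limsup_tE_p\bar\psi_t\le\delta_m(p)/r<1$.

The randomized version of $p$ is stationary, and the power of $\psi_t$ against it is $E_p\bar\psi_t$. Along almost every trajectory, the $k$-sketches of subwords have the same limiting frequencies as under $p$. So almost all of its ergodic components belong to $N_k(p)$. If $\psi_t$ were consistent against all of $N_k(p)$, dominated convergence would give $E_p\bar\psi_t\to1$, a contradiction.

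**Part ii).** For a Borel function $\phi:[0,1)\to[0,1]$ and $\xi\in[0,1)$, put

$$a=\xi/4,\qquad b=(1+\xi)/4,\qquad c=(2+\phi(\xi))/4.$$

The source $p_\phi$ concatenates independent words, each with a fresh uniform $\xi$ and equal to $acab$ or $abcb$ with probability $1/2$. A uniform random phase makes it stationary and ergodic.

*A test for known $\phi$.* Call a position $j$ *good* if $x_j<1/4$, the word $x_j^{j+3}$ is one of the two words for $\xi=4x_j$, and $x_{j+4}<1/4$. Reject if, in some residue class modulo 4, all positions $j\le t-4$ are good. This test has power 1 against $p_\phi$.

For a Markov chain, let $y,y',z$ be the probabilities of the transitions $a\to c$, $b\to c$ and $c\to a$. Given $x_1^j$ with $x_j=a$, the probability that $j$ is good is at most

$$(1-y)(1-y')\big(zy+(1-z)y'\big)\le1/4.$$

Each residue class contains at least $t/4-2$ positions $j\le t-4$. The Type I error is thus at most $2^{6-t/2}$, so these tests have exponent $0.45$.

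*No test works for all $\phi$.* Let $\psi_t$ have exponent $0.45$. Fix $k$ and a rule giving the first $k$ digits of $\phi(\xi)$. Let $\tilde p$ be defined like $p_\phi$, except that in each word the remaining digits of $\phi(\xi)$ are fresh fair bits.

Consider a process that runs in rounds. Each round draws $\xi$ and two conditionally independent versions $c,c'$ of the third letter, as in $\tilde p$. It starts at $a$ and moves as follows:

- from $a$ to $c$ with probability $1/3$, and otherwise to $b$;
- from $c$ to $a$, and from $c'$ to $b$;
- from $b$ to $c'$ with probability $1/3$, and otherwise to the next round.

The triple $(\xi,c,c')$ together with the current position is a lift, so (11) applies. It also applies after the first one, two or three letters are dropped.

A round produces each of $acab$ and $abc'b$ with probability $4/27$. Conditioning the rounds to have one of these forms gives the words of $\tilde p$. A sample of length $t$ meets at most $t/4+2$ words, so for large $t$,

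$$E_{\tilde p}\psi_t\le(27/8)^{t/4+2}\cdot3(t+2)\,2^{-0.45t}=:\epsilon_t.$$

This bound does not depend on $k$ or on the rule. It tends to 0, because $\frac14\log\frac{27}8<0.44$.

Finally, choose $\phi$ at random. Let its $j$th digit at $\xi$ be $\omega([\xi]_j)$, where $\omega$ assigns independent fair bits to all finite binary words. Condition on the bits of the words of length at most $k$. Whenever the values of $\xi$ in the sample have distinct $k$-digit prefixes, all later digits are fresh fair bits, exactly as under $\tilde p$. For fixed $t$, the probability of distinct prefixes tends to 1 as $k\to\infty$.

It follows that the average of $E_{p_\phi}\psi_t$ over $\phi$ is at most $\epsilon_t$. By dominated convergence, $E_{p_\phi}\psi_t$ cannot tend to 1 for every $\phi$. ∎
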